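# The Privacy Cost of Adaptive Queries to Distance-Sensitive Set Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

A distance-sensitive set representation accepts queries within distance $r$ of a stored set and rejects queries farther than $cr$ from it. We ask how large its differential privacy parameter must be if a user makes $T$ queries and chooses each after seeing the earlier answers. The user knows the set but sees the release only through its answers. The responder is randomized and stateless, and all answers must be correct with probability $0.99$.

For $k\le 2^d$ points in Euclidean $\mathbb R^d$ and $c$ above an absolute constant, the optimal $\varepsilon$ for $(\varepsilon,\delta)$-privacy, $0<\delta\le 0.01$, is
$$1+\frac{\ln k}{c^2}+\min\left\{\Big(\frac{T\ln k}{c^2}\Big)^{1/3}+\Big(\frac Tc\Big)^{1/2},\ \frac dc\right\},$$
up to a factor $O(\log 2T)$ and an additive $\ln\ln(1/\delta)$. Thus there is a range in which the number of queries that can be withstood is cubic in $\varepsilon$. The upper bound uses Gaussian fields at two scales and is not computationally efficient. The lower bound holds for arbitrary representations.

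In $\ell_\infty$, for $c\ge2$ and $T\ge d(3d+c+3)$, the optimum is $d\ln\frac{c+1}{c-1}+\ln T$ up to an additive $O(1)+\ln\ln(1/\delta)$.

**Keywords:** differential privacy, distance-sensitive filters, adaptive queries, straddle number, Gaussian fields.

## 1 Introduction

A *distance-sensitive set representation* [15] decides whether a query is close to a stored set $S$, and may answer arbitrarily when the distance lies between $r$ and $cr$. Cesaretti [6] constructs differentially private representations from public partitions and classifies their guarantees by what a query may depend on. A query that is independent of the release costs about $\ln\kappa$, where the *straddle number* $\kappa$ counts the cells that a ball can meet. A query chosen after reading the release costs the logarithm of the packing number of the space, which is infinite in $\mathbb R^d$.

Many users fall between these cases. Suppose the release is handed to a server, which is the reason it must be private, and users query the server. Someone probing a plagiarism detector in this way never reads the release, but edits the document after every verdict. How fast must $\varepsilon$ grow with the number $T$ of such queries?

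### 1.1 Why this is not routine

Answers at distances between $r$ and $cr$ cannot be wrong, but they reveal the coins of the release. A user can collect them and then aim at an error.

There are two standard remedies. One is to accept the entire ball around each stored point, as partitions do. This costs $O(d/c+\log T)$ (Corollary 3.3). The other is to keep about $\sqrt T$ independent copies and aggregate their answers with noise [14]. Basic composition then multiplies $\varepsilon$ by $\sqrt T$. Both can be polynomially far from optimal.

For lower bounds, the attacks on norm sketches in [13, 1, 8] assume a linear sketch. A private release may have an arbitrary accept region.

### 1.2 Our approach: a coarse field and a fine field

Each stored point $u$ receives two independent smooth Gaussian fields, both conditioned to be high at $u$. A query is accepted when both fields pass a noisy threshold test.

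The *coarse* field varies at scale $cr$. Its threshold is high enough that $k$ distant points cause no false positives. It has little margin, so a user who learned its gradient at $u$ could find a false negative.

The *fine* field controls how quickly that gradient can be learned. The user can find only a few well-separated places where the fine field is high. Every other informative query lies close to one of those places, so it measures the coarse field over a short distance and learns little.

### 1.3 What is new

(1) The two-field construction is the main contribution. Its privacy parameter does not depend on $d$, and it tolerates arbitrarily clustered sets.

(2) Attacks on arbitrary representations match it, up to a logarithmic factor, jointly in $T$, $c$, $k$ and $d$. In particular, the cube root is necessary.

(3) In $\ell_\infty$, polynomially many adaptive queries force the volume bound for the straddle number, with its exact constant.

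### 1.4 Relation to the partition framework

Our privacy layer makes precise the phantom-point idea of [6, Remark 7.4]. It gives a bound of the same form as the main reduction of [6], with a ratio of measures in place of $\kappa$.

Theorem 4.6 of [6] uses [18] to prove $\varepsilon\ge d\ln\frac{c+1}{c-1}$ in $\ell_\infty$ for partition-based constructions. Theorem 1.2 below obtains the same quantity for all constructions, under the stronger adaptive guarantee. We do not address Conjecture 7.3 of [6], which concerns a single query in $\ell_\infty$.

### 1.5 Results

Throughout, $r=1$, $\alpha=1/100$, $0<\delta\le1/100$ and $L=\ln k$. Let $\varepsilon_p^*$ be the infimum of $\varepsilon$ over $(\varepsilon,\delta)$-private $T$-adaptive representations (Definition 2.1) of at most $k$ points in $(\mathbb R^d,\ell_p)$. Put
$$F=1+\frac L{c^2}+\min\left\{\Big(\frac{TL}{c^2}\Big)^{1/3}+\Big(\frac Tc\Big)^{1/2},\ \frac dc\right\}.$$

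**Theorem 1.1 (Euclidean space).** *There are absolute constants $C,c_0$ such that, for $c\ge c_0$, $1\le k\le2^d$ and $T\ge1$,*
$$F/C\ \le\ \varepsilon_2^*\ \le\ CF\ln(2T)+\ln\ln(1/\delta).$$
*The lower bound holds for all $c\ge2$.*

| Number of queries | Order of $F-1$ |
|---|---|
| $T\le L^2/c^4$ | $L/c^2$ |
| $L^2/c^4\le T\le L^2/c$ | $(TL/c^2)^{1/3}$ |
| $L^2/c\le T\le d^2/c$ | $(T/c)^{1/2}$ |
| $d^2/c\le T$ | $d/c$ |

Table 1: The four regimes. The first ones may be empty.

For example, $k=2^d$ and $c=\sqrt d$ give $F=\Theta(\min\{T^{1/3},\sqrt d\})$. At $T=d$ this is $d^{1/3}$, while both standard remedies cost at least about $\sqrt d$.

**Theorem 1.2 (Maximum norm).** *For $k\ge1$, $c\ge2$ and $T\ge d(3d+c+3)$,*
$$-4\ \le\ \varepsilon_\infty^*-d\ln\frac{c+1}{c-1}-\ln\frac T\alpha\ \le\ 2+\ln\ln(1/\delta).$$

### 1.6 Related work

**Adaptive attacks and defences.** Hardt and Woodruff [13] broke linear norm sketches with polynomially many queries. Ahmadian, Cohen and Stemmer [1] and Cohen and Stemmer [8] gave attacks whose size is nearly quadratic in the sketch dimension, matching the defence of [14] at constant accuracy. These results concern the dimension of a linear map, whereas ours concern the privacy of an unrestricted release. Robust near-neighbor search is studied in [2].

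**Gaussian filters.** Thresholded Gaussian projections are the locality-sensitive filters of [3, 7], and [7] combines them with kernel embeddings. They are used for private counting in [4]. Each of our two fields is a filter of this kind. Hiding real messages among data-independent ones is the privacy blanket of [5].

**Algorithmic concentration.** Our inward attack is a Gaussian relative of the computational concentration of Etesami, Mahloujifar and Mahmoody [11]. The two moves in Section 5 adapt mean shift [12] and sampling with replicated latent variables [10]. The $\ell_\infty$ attack follows the coordinatewise idea in Knothe's proof of the Brunn–Minkowski inequality [16].

### 1.7 Organization

Section 2 defines the model, and Section 3 supplies the privacy layer. Sections 4 and 5 prove the two halves of Theorem 1.1. Section 6 proves Theorem 1.2.

## 2 Preliminaries

### 2.1 The target: adaptive representations

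A mechanism $\mathsf{Rep}$ is *$(\varepsilon,\delta)$-private* if $\Pr[\mathsf{Rep}(S)\in E]\le e^\varepsilon\Pr[\mathsf{Rep}(S')\in E]+\delta$ for every event $E$, whenever $S$ and $S'$ differ by adding or removing a point. Releases may take values in any standard Borel space, and all maps are measurable.

**Definition 2.1 ($T$-adaptive representation).** Draw $\Pi=\mathsf{Rep}(S)$ once. A user who knows $S$ submits $T$ queries in sequence and sees each answer $\mathsf{Query}(\Pi,q)\in\{0,1\}$. The procedure $\mathsf{Query}$ may use fresh coins but keeps no state. An answer is *wrong* if it rejects a query with $d(q,S)\le1$ or accepts one with $d(q,S)>c$. The representation is *$T$-adaptive* if, for every $|S|\le k$ and every user, the probability of any wrong answer is at most $\alpha$.

Our lower bounds also apply when $\Pi$ is public, since the user can then run $\mathsf{Query}$. Our upper bounds require that the user see only the answers.

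We write $|\cdot|$ for the Euclidean or Hilbert norm. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants.

### 2.2 Gaussian tools

Let $Q(x)$ be the standard normal upper tail. For $x\ge0$,
$$x\le-(\ln Q)'(x)\le x+1.\tag{1}$$

**Fact 2.2 (Talagrand [17]).** *If $z\in\mathbb R^n$ has relative entropy $e_0$ with respect to the standard Gaussian, it can be coupled with a standard Gaussian $\tilde z$ so that $\mathbb E|z-\tilde z|^2\le2e_0$. In particular, $|\mathbb Ez|^2\le2e_0$.*

Let $Z$ be an isonormal process on a Hilbert space, so that $Z$ is centered Gaussian with $\mathbb EZ(v)Z(w)=\langle v,w\rangle$. An *exact measurement* returns $Z(w)$ and costs $1$. A *noisy measurement* returns $Z(w)$ plus a fresh standard normal and costs $|w|^2$.

**Lemma 2.3 (Adaptive measurements).** *An algorithm makes a bounded number of adaptive measurements, of total cost at most $B$, and outputs a vector $v$. For every $t>0$,*
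$$\Pr\big[|Z(v)|>4\sqrt{B+t}\,|v|\big]\le3e^{-t}.$$

*Proof.* Given the observations, $Z$ is Gaussian with some mean $M$ and covariance $\Sigma=I-V$, where $0\preceq V\preceq I$. A measurement with noise variance $\tau\in\{0,1\}$ adds $\zeta a$ to $M$ and $a\otimes a$ to $V$. Here $\zeta$ is a fresh standard normal and
$$a=\Sigma w/\sqrt{\langle w,\Sigma w\rangle+\tau},$$
read as $0$ if the denominator vanishes. Since $\Sigma^2\preceq\Sigma\preceq I$, the quantity $|a|^2$ is at most the cost. Hence $\operatorname{tr}V\le B$.

We use the method of mixtures [9]. For an independent isonormal process $\Theta$, the product of the factors $\exp(\zeta\Theta(a)-\Theta(a)^2/2)$ has mean $1$. Integrating over $\Theta$ first gives
$$1=\mathbb E\Big[\det(I+V)^{-1/2}e^{\langle M,(I+V)^{-1}M\rangle/2}\Big]\ge e^{-B/2}\,\mathbb Ee^{|M|^2/4}.$$
So $|M|^2\le2B+4t$ except with probability $e^{-t}$. Also $|Z(v)-\langle M,v\rangle|\le\sqrt{2t}\,|v|$ except with probability $2e^{-t}$. ∎

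## 3 The Record Framework

### 3.1 Records and phantoms

**Definition 3.1 (Record system).** A *record system of weight $\kappa\ge1$* consists of:

- a $\sigma$-finite measure $\mu$ on a space of *records*;
- a *window* $W_u$ with $\mu(W_u)=1$ for each point $u$;
- *firing probabilities* $p(\omega,q)$ with $\int p(\omega,q)\,d\mu(\omega)\le\kappa$ for every $q$.

Its *bare structure* draws an independent record $\omega_u$ from $\mu$ restricted to $W_u$, for each $u\in S$. On query $q$, each record fires independently with probability $p(\omega_u,q)$. The query is accepted if some record fires.

**Theorem 3.2 (Privacy layer).** *If the bare structure errs with probability at most $\alpha/3$ against $T$ adaptive queries, there is an $(\varepsilon,\delta)$-private $T$-adaptive representation with*
$$\varepsilon=\ln(3\kappa T/\alpha)+\ln\lceil\ln(1/\delta)\rceil.$$

*Proof.* Put $\beta=\alpha/(3T)$ and $\lambda=\beta/\kappa$. Delete each record independently with probability $\beta$. Add a Poisson process of *phantoms* with intensity $\lambda\mu$, and release the unlabelled collection. Answer queries as before.

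*Utility.* Run the user against the bare structure, and mark one firing record for each accepted query. The deletions and phantoms are independent of this run. A marked record is deleted with probability at most $T\beta$. A phantom fires on one of the queries with probability at most $T\lambda\kappa$. If neither happens, the real run is identical.

*Privacy.* By post-processing, it suffices to compare the phantoms alone with the phantoms plus the contribution of one point $u$. The likelihood ratio of the second law to the first is $\beta+(1-\beta)N_u/\lambda$, where $N_u$ counts the records in $W_u$. This ratio is always at least $\beta\ge e^{-\varepsilon}$.

With $j=\lceil\ln(1/\delta)\rceil$, the ratio is at most $j/\lambda=e^\varepsilon$ unless $N_u>j$. That requires at least $j$ phantoms in $W_u$, which has probability at most $\lambda^j\le\delta$. ∎

**Corollary 3.3 (Whole balls).** *In every $d$-dimensional normed space, one can achieve*
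$$\varepsilon\le d\ln\tfrac{c+1}{c-1}+\ln(T/\alpha)+2+\ln\ln(1/\delta).$$

*Proof.* Let records be points, let $W_u=B(u,\frac{c-1}2)$, and let $\mu$ be the appropriate multiple of volume. A record fires exactly when it lies within $\frac{c+1}2$ of the query. The bare structure never errs, and $\kappa=(\frac{c+1}{c-1})^d$. ∎

### 3.2 From one record to many

A union bound over the stored points would be too expensive for false negatives. The next lemma avoids it. Call $(u,q)$ a *violation* for $\omega$ if $d(u,q)\le1$, $\omega\in W_u$ and $p(\omega,q)<1$.

**Lemma 3.4 (Many records).** *Suppose $\mu=P/w$ for a probability measure $P$. Suppose also that every algorithm making $T$ queries to a single record $\omega\sim P$ outputs a violation with probability at most $\xi w$. Then, for every finite $S$, the bare structure gives a false negative with probability at most $T(T+1)\xi$.*

*Proof.* For each $q$ with $d(q,S)\le1$, fix a witness $u(q)\in S$. Let $R$ be a bare structure for $S$, and let $\omega\sim P$ be independent of it. Draw all firing coins and the user's coins in advance.

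Let $E_u$ be the following event: in the run against $R$ with $\omega_u$ replaced by $\omega$, some query $q$ has $u(q)=u$ and $(u,q)$ is a violation for $\omega$. Since $E_u$ implies $\omega\in W_u$ and $P(W_u)=w$, the probability of a false negative is at most $\sum_u\Pr[E_u]/w$.

For $0\le s\le T$, define *run $s$* as follows. Run the user against $R\cup\{\omega\}$. If $s\ge1$ and exactly one record of $R$ fires on query $s$, ignore that record from query $s$ onward.

The run with $\omega_u$ replaced equals one of these runs. Indeed, take $s$ to be the first time in run $0$ at which $\omega_u$ is the only firing record, or $s=0$ if there is no such time.

Therefore $\sum_u\mathbf 1_{E_u}$ is at most the number of pairs $(s,i)$ for which query $i$ of run $s$, together with its witness, is a violation. Each pair defines a $T$-query algorithm for $\omega$, which samples $R$ itself. There are $T(T+1)$ pairs. ∎

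## 4 The Euclidean Construction

### 4.1 Parameters and fields

For a large absolute constant $C_1$, put $\ell=4\ln(2T)$ and
$$m=C_1\ell\Big(1+\frac L{c^2}+\Big(\frac{TL}{c^2}\Big)^{1/3}+\Big(\frac Tc\Big)^{1/2}\Big),\qquad A=1+\frac{T\ell^2}{m^2},\qquad D=10^6(mA+L).$$
Then $A/c\le1/c+1/C_1^2$ and $AL/(c^2m)\le2/C_1$. For sufficiently large $C_1$ and $c\ge c_0$, it follows that
$$\frac{AD}{c^2m}\le10^{-5}.\tag{2}$$
Set $\sigma^2=2000A$, $b=\sqrt m$ and $\gamma=m/\sqrt D$.

For $s>0$, let $\Phi_s$ map $\mathbb R^d$ to unit vectors of a Hilbert space with
$$\langle\Phi_s(x),\Phi_s(y)\rangle=e^{-|x-y|^2/s^2}.$$
Then $|\Phi_s(x)-\Phi_s(y)|\le\sqrt2\min\{1,|x-y|/s\}$.

A record is a pair $\omega=(f,g)$. Under $P$, the fine field is $f=Z_1\circ\Phi_\sigma$ and the coarse field is $g=Z_2\circ\Phi_c$, for independent isonormal processes $Z_1,Z_2$. We take continuous versions. Define
$$W_u=\{f(u)\ge5b,\ g(u)\ge\sqrt D\},\qquad w=P(W_u),\qquad \mu=P/w.$$
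Let $\varphi(x)$ equal $0$ for $x\le-1$, equal $1$ for $x\ge1$, and equal $Q(-x\sqrt\ell)$ in between. The firing probability is
$$p(\omega,q)=\varphi\Big(\frac{f(q)-3b}{b}\Big)\ \varphi\Big(\frac{g(q)-\sqrt D+3\gamma}{\gamma}\Big).$$

By (1),
$$Q(5b)\ge e^{-19m},\qquad \frac{Q(\sqrt D-4\gamma)}{Q(\sqrt D)}\le e^{8m},\qquad \frac{Q(\sqrt D+40\gamma)}{Q(\sqrt D)}\le e^{-40m}.\tag{3}$$
Firing requires $g(q)\ge\sqrt D-4\gamma$, so the system has weight $\kappa=e^{27m}$.

### 4.2 What the answers reveal

Fix a point $y$ and a value $a$, and condition $P$ on $g(y)=a$. Then
$$g(x)=a\langle\Phi_c(y),\Phi_c(x)\rangle+\tilde g(x),$$
where $\tilde g(x)$ is an isonormal process applied to the projection of $\Phi_c(x)$ orthogonal to $\Phi_c(y)$. In particular, $\tilde g(y)=0$.

**Lemma 4.1 (Limited learning).** *Under this conditioning, let an algorithm make $T$ queries to the record and output points $x,x'$. For $t\ge1$, except with probability $80e^{-t}$,*
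$$|f(x)-f(x')|\le4\sqrt{mA+t}\ |\Phi_\sigma(x)-\Phi_\sigma(x')|,$$
$$|\tilde g(x)-\tilde g(x')|\le14\sqrt{mA+t}\ |\Phi_c(x)-\Phi_c(x')|.$$

*Proof.* We simulate the answers by Gaussian measurements, keeping a list of *anchors*. On query $q$, the simulator does the following.

1. Measure $f(q)$ with noise of standard deviation $b/\sqrt\ell$. If the result is below $3b$, answer $0$.
2. Otherwise, if no anchor lies within $\sigma\sqrt\ell$ of $q$, make $q$ an anchor and measure $g(q)$ exactly.
3. Take an anchor $q'$ within $\sigma\sqrt\ell$ of $q$. Measure $g(q)-g(q')$ with noise of standard deviation $\gamma/\sqrt\ell$, and add the known value $g(q')$. Answer $1$ exactly when the result is at least $\sqrt D-3\gamma$.

*Comparison with the real answers.* For every record, the simulated and real firing probabilities differ by at most $2Q(\sqrt\ell)\le1/T$. Let the simulator also replace each answer by a fair coin with probability $2/(T+2)$. The real probability of either answer is then at most $1+2/T$ times its simulated probability. So every event involving the record and the output is at most $e^2$ times as likely in reality. It suffices to prove a failure bound of $10e^{-t}$ for the simulation.

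*The fine field.* Treat $g$ as part of the simulator's coins. The measurements of $f$ cost at most $T\ell/m\le mA$. Lemma 2.3 gives the first inequality except with probability $3e^{-t}$.

*The number of anchors.* Let $J=\lceil9(A+t)\rceil$, and suppose $J$ anchors are created. Their noisy $f$-values sum to at least $3bJ$. Hence either their noises sum to at least $bJ$, or their true values sum to at least $2bJ$.

A union bound over sets of $J$ query times bounds the probability of the first event by $T^Je^{-\ell J/2}\le e^{-t}$.

For the second event, let $v$ be the sum of $\Phi_\sigma$ over these anchors. Distinct summands have inner product at most $e^{-\ell}\le1/T$, and $J\le T$. Thus $|v|^2\le2J$. Since $2bJ>4\sqrt{mA+t}\sqrt{2J}$, Lemma 2.3 bounds the probability by $3e^{-t}$.

We may therefore abort at the $J$-th anchor, at a cost of $4e^{-t}$.

*The coarse field.* Now treat $f$ as part of the simulator's coins. There are at most $J$ exact measurements. By (2), the noisy ones cost at most
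$$T\cdot\frac{\ell}{\gamma^2}\cdot\frac{2\sigma^2\ell}{c^2}\le\frac{4000A^2D}{c^2}\le mA.$$
The total cost is at most $11(mA+t)$. Lemma 2.3 gives the second inequality except with probability $3e^{-t}$. ∎

### 4.3 Analysis

**Lemma 4.2 (Completeness).** *An algorithm making $T$ queries to $\omega\sim P$ outputs a violation with probability at most $161(T+1)e^{-13m}w$.*

*Proof.* Fix the algorithm's coins. Let $Y$ consist of its queries and its output point $u$ in the run where every answer is $0$. Then $|Y|\le T+1$.

A violation implies that $g(y)\ge\sqrt D-4\gamma$ for some $y\in Y$. If some answer is $1$, take $y$ to be the first query answered $1$. Otherwise take $y=u$.

Fix $y\in Y$ and condition on $g(y)=a\in[\sqrt D-4\gamma,\sqrt D+40\gamma]$, so that $0<a\le2\sqrt D$. Apply Lemma 4.1 with $t=40m$ to the output pair $(u,q)$ and to the pair $(u,y)$. We show that its conclusions exclude a violation. Suppose $\omega\in W_u$ and $|u-q|\le1$.

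For the fine field, $|f(u)-f(q)|\le4\sqrt{41mA}\cdot\sqrt2/\sigma<b$. Hence $f(q)\ge4b$.

For the coarse field, put $\Gamma=90\sqrt{mA}$ and $\theta=|\Phi_c(u)-\Phi_c(y)|$. The window condition gives
$$\sqrt D\le g(u)\le a(1-\theta^2/2)+\Gamma\theta.$$
Consequently $(a\theta)^2\le160m+2\Gamma a\theta$, and so $a\theta\le3\Gamma$.

Let $\zeta=|\Phi_c(u)-\Phi_c(q)|\le\sqrt2/c$. Since $\langle\Phi_c(u),\Phi_c(u)-\Phi_c(q)\rangle=\zeta^2/2$,
$$g(u)-g(q)\le a\theta\zeta+\frac{a\zeta^2}2+\Gamma\zeta\le\gamma\left(510\sqrt{\frac{AD}{c^2m}}+\frac{2D}{c^2m}\right)<2\gamma,$$
where the last step uses (2). Thus $p(\omega,q)=1$.

By (3), each $y$ contributes probability at most
$$Q(\sqrt D)\big(e^{-40m}+e^{8m}\cdot160e^{-40m}\big).$$
Finally, $Q(\sqrt D)\le e^{19m}w$. ∎

**Lemma 4.3 (Soundness).** *Fix $u$ and draw $\omega$ from $P(\cdot\mid W_u)$. The probability that a $T$-query algorithm outputs $q$ with $|q-u|>c$ and $p(\omega,q)>0$ is at most $81e^{-L-m}$.*

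*Proof.* First condition only on $g(u)\ge\sqrt D$. By (1), $g(u)\le2\sqrt D$ except with probability $e^{-D}$. Apply Lemma 4.1 with $y=u$ and $t=L+40m$ to the pair $(q,u)$. Outside its failure event,
$$g(q)\le\frac2e\sqrt D+14\sqrt{82(mA+L)}<0.9\sqrt D\le\sqrt D-4\gamma,$$
so $p(\omega,q)=0$. Conditioning also on $f(u)\ge5b$ multiplies the failure probability by at most $e^{19m}$. ∎

*Proof of the upper bound in Theorem 1.1.* By Lemmas 3.4 and 4.2, the bare structure gives a false negative with probability at most $161(T+1)^3e^{-13m}$.

For false positives, apply Lemma 4.3 to each stored point and each query time, with the algorithm simulating the other records. The total is at most $81Te^{-m}$.

For large $C_1$, the two bounds sum to less than $\alpha/3$. Theorem 3.2 then gives $\varepsilon\le O(m)+\ln\ln(1/\delta)$. Corollary 3.3 gives $O(d/c+\ln 2T)+\ln\ln(1/\delta)$. Use the better of the two. ∎

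## 5 The Euclidean Lower Bound

An *inward* attack shows that a correct release must usually accept stored points even after substantial Gaussian noise is added. We then give two reasons why it cannot accept too much noise: an *outward* attack, and a Fourier argument that uses many stored points.

### 5.1 A torus inside Euclidean space

Let $2n\le d$, $\Lambda=10^5c$ and $\mathbb T=(\mathbb R/\Lambda\mathbb Z)^n$, with the uniform probability measure. Embed $\mathbb T$ by
$$x\mapsto\frac{\Lambda}{200\pi\sqrt n}\big(\cos(2\pi x_j/\Lambda),\ \sin(2\pi x_j/\Lambda)\big)_{j\le n}.$$
Call two points *near* if their torus distance is at most $100\sqrt n$, and *far* if it exceeds $160c\sqrt n$. Near points have images within distance $1$, and far points have images more than $c$ apart. A torus ball of radius $\varrho\sqrt n$ has measure at most $(4.2\varrho/\Lambda)^n$.

Let $S$ consist of independent uniform points $X_1,X_2,\dots$ of $\mathbb T$. The point $X_1$ is independent of $\mathsf{Rep}(S\setminus\{X_1\})$. Hence, if a set $G(\Pi)\subseteq\mathbb T$ always has measure at most $\upsilon$, privacy gives
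$$\Pr[X_1\in G(\Pi)]\le e^\varepsilon\upsilon+\delta.\tag{4}$$

### 5.2 Two moves and a potential

Fix a release, and let $a(x)$ be its acceptance probability at $x\in\mathbb T$. Fix a *target answer*, either accept or reject. Let $\psi(x)\in[1,2]$ be one plus the probability of that answer. Put $h_s(x)=\mathbb E\,\psi(x+sz)$ for standard Gaussian $z$.

A *tilted sample* at $(x,s)$ has density $\psi(x+sz)/h_s(x)$ with respect to the standard Gaussian. To draw one, propose $z$ and query $x+sz$. Keep $z$ if the target answer is returned, and otherwise keep it with probability $1/2$. This takes at most two queries in expectation. Write $v(x,s)$ for the mean of a tilted sample.

Fix an integer $N\ge100$. An attack maintains a point $X$ and a scale $s$, and has two moves.

- **Pull$(\eta)$**, for $0<\eta<s$. Draw a tilted $z$ and set $X'=X+\eta z$. Independently, set $s'=s-\eta$ with probability $1/N$, and $s'=\sqrt{s^2-\eta^2}$ otherwise.
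- **Mix.** Draw tilted $z_1,\dots,z_N$, with average $\bar z$, and a standard Gaussian $z_0$. Set $X'=X+s(\bar z+z_0/\sqrt N)$ and $s'=s$.

Let $\operatorname{KL}(X)$ be the relative entropy of $X$ with respect to the uniform measure, and define
$$\Psi(X,s)=N\,\mathbb E\ln h_s(X)-\operatorname{KL}(X).$$

**Lemma 5.1 (Monotonicity).** *Mix does not decrease $\Psi$. Averaged over the choice of $s'$, Pull$(\eta)$ increases $\Psi$ by at least $\frac{N\eta}{4s}\,\mathbb E|v(X,s)|^2$.*

*Proof.* *Mix.* Extend the move by
$$z_i'=z_i-\bar z-z_0/\sqrt N\quad(i\ge1),\qquad z_0'=-\sqrt N\bar z.$$
This map is orthogonal in $(z_0,\dots,z_N)$ and fixes each $x+sz_i$ for $i\ge1$. It therefore preserves the product of the uniform and Gaussian measures weighted by $\prod_{i\ge1}\psi(x+sz_i)$. So the marginal $h_s^N\,dx$ is stationary. Up to an additive constant, $-\Psi$ is the relative entropy with respect to this marginal, and it cannot increase.

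*Pull.* Compare the joint law of $(X',z)$ with the law that has the same $X'$-marginal and in which $z$ is tilted at $(X',s-\eta)$. Since $X'+(s-\eta)z=X+sz$, the factors $\psi$ cancel in the likelihood ratio. Nonnegativity of relative entropy gives
$$\mathbb E\ln h_{s-\eta}(X')-\operatorname{KL}(X')\ge\mathbb E\ln h_s(X)-\operatorname{KL}(X).\tag{5}$$

Next fix $x$. Let $\chi$ be the tilted density and let $\rho=\eta/s$. Let $U_\rho$ be the Gaussian noise operator with correlation $\rho$, so that
$$h_{\sqrt{s^2-\eta^2}}(x+\eta z)=h_s(x)\,U_\rho\chi(z).$$
The operator $U=U_{\sqrt\rho}$ is self-adjoint and satisfies $U^2=U_\rho$. Integrating against the Gaussian measure,
$$\int\chi\ln U_\rho\chi\ \ge\ \int\chi\,U(\ln U\chi)\ =\ \int U\chi\,\ln U\chi\ \ge\ \frac\rho2|v(x,s)|^2.$$
The first step is Jensen's inequality. The last is Fact 2.2, since the density $U\chi$ has mean $\sqrt\rho\,v(x,s)$. Hence
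$$\mathbb E\ln h_{\sqrt{s^2-\eta^2}}(X')\ge\mathbb E\ln h_s(X)+\frac\eta{2s}\mathbb E|v|^2.$$
Add $N-1$ times this inequality to (5). ∎

### 5.3 The attacks

For an integer $K\ge1$, let $H(x)=\mathbb E\,a(x+\sqrt Kz)$, with $z$ standard Gaussian.

**Lemma 5.2 (Inward and outward attacks).** *There are two procedures, each taking a point $x$ and making at most $100N^2K$ queries, with the following properties for every release. Each statement may fail on a set of $x$ of measure at most $e^{-N/20}$.*

*(a) If $n\ge NK$ and $H(x)\le1/2$, the first obtains a rejection at a point near $x$ with probability at least $1/4$.*

*(b) If $K=\lceil64\Lambda\rceil$, $n\ge C_2NK$ and $H(x)\ge1/2$, the second obtains an acceptance at a point far from $x$ with probability at least $1/4$. Here $C_2\ge1$ is an absolute constant.*

*Proof.* The target answer is reject in (a) and accept in (b). In both cases $h_{\sqrt K}(x)\ge3/2$. Each procedure starts at $(x,\sqrt K)$, makes the moves specified below, and finally queries $Y=X+sz$ for a fresh standard Gaussian $z$. The *schedule*, meaning the sequence of move types and scales, has bounded length and is drawn independently of the point and the answers.

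Suppose the statement fails on a set of measure greater than $e^{-N/20}$, and start from a uniform point $x$ of that set. We show that the procedure succeeds with probability greater than $1/4$, which is a contradiction.

Initially $\Psi\ge N\ln(3/2)-N/20>0$, and always $\Psi\le N\ln2$. Apply Lemma 5.1 conditionally on each prefix of the schedule. The expected total gain is at most $N$. By Jensen's inequality, the last query returns the target answer with probability
$$\mathbb Eh_s(X)-1\ge\tfrac32e^{-1/20}-1>0.42.$$

To control the displacement, note that a tilted sample has relative entropy at most $\ln2$. By Fact 2.2, we can write it as $\tilde z+v+\xi$. Conditionally on the past, $\tilde z$ is standard Gaussian, $\mathbb E\xi=0$ and $\mathbb E|\xi|^2\le2$. Accordingly, $Y-x$ is the sum of a *Gaussian part*, a *drift* and a *remainder*. Given the schedule, the Gaussian part has law $\mathcal N(0,VI)$ for a number $V$. The remainder has orthogonal increments. Write $v_i$ for the mean at move $i$.

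*(a)* Repeat Pull$(\eta)$ with $\eta=1/(N\sqrt K)$ until $s\le1$. The scale can drop by $\eta$ at most $NK$ times, so the number $J$ of moves satisfies $\mathbb EJ\le N^2K=\eta^{-2}$. The bound on the total gain gives $\mathbb E\sum_i|v_i|^2\le4NK$.

It follows that $\mathbb EV\le2$. By Cauchy–Schwarz, the drift has expected norm at most $2\sqrt{NK}$. The remainder has second moment at most $2$. Hence $\mathbb E|Y-x|\le5\sqrt n$, and $Y$ is near $x$ with probability at least $0.95$.

The expected number of queries is at most $3N^2K$, so aborting at $100N^2K$ loses probability at most $0.03$. The success probability exceeds $0.34$.

*(b)* Make $J=N^2+NK$ moves. Each is Pull$(s/N)$ with probability $N^2/J$, and Mix otherwise. The bound on the total gain gives $\sum_i\mathbb E|v_i|^2\le4J/N$, and thus $\sum_i\mathbb E|v_i|\le2J/\sqrt N$. The expected norm of the drift is at most
$$\sqrt K\cdot\frac{N+NK}{J}\cdot\frac{2J}{\sqrt N}\le4K\sqrt{NK}.$$
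The remainder has second moment at most $2K+2K^2$. Since $K\lesssim c$, for large $C_2$ the drift and remainder together have norm at most $160c\sqrt n$, except with probability $0.01$.

By Chebyshev's inequality, except with probability $6/N$, there are at least $NK/2$ Mix moves, at most $2N^2$ Pull moves, and at most $2N$ Pull moves with $s'=s-\eta$. In that case the scale always satisfies
$$s\ge\sqrt K\,(1-1/N)^{2N}(1-1/N^2)^{N^2}\ge\sqrt K/64.$$
Each Mix contributes $2s^2/N$ to $V$, so $\sqrt V\ge K/64\ge\Lambda$.

Modulo $\Lambda$, each coordinate of the Gaussian part then has density at most $2/\Lambda$. Thus the Gaussian part lies within $320c\sqrt n$ of zero with probability at most $0.03^n$.

The expected number of queries is at most $5N^2K$, so aborting loses at most $0.05$. The success probability exceeds $0.42-0.01-0.06-0.03-0.05>1/4$. ∎

Now fix an $(\varepsilon,\delta)$-private $T$-adaptive representation, and set $N=\lceil20\varepsilon+100\rceil$. Suppose $T\ge100N^2K$, and run the attacks from $X_1$. By (4), $X_1$ lies in an exceptional set with probability at most $e^{-5}+\delta<0.02$. The event that it is unexceptional and satisfies the relevant condition on $H$ has probability at most $4\alpha$. Therefore
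$$\Pr[H(X_1)\le\tfrac12]\le0.06\qquad\text{if }n\ge NK,\tag{6}$$
$$\Pr[H(X_1)\ge\tfrac12]\le0.06\qquad\text{if }K=\lceil64\Lambda\rceil,\ n\ge C_2NK.\tag{7}$$

### 5.4 Many points cannot all tolerate noise

**Lemma 5.3.** *Let $n\ge40$, and let $S$ consist of $k'=36^n\le k$ uniform points. If $\mathbb EH(X_1)\ge0.47$, then $\varepsilon\ge4\pi^2Kn/\Lambda^2-6$.*

*Proof.* A uniform query is far from all of $S$ except with probability $k'(0.007)^n$. Hence
$$\mathbb E\|a\|_2^2\le\mathbb E\int a\le\alpha+0.252^n.$$

Split $H=H_0+H_1$, where $H_0$ contains the Fourier frequencies $j\in\mathbb Z^n$ with $|j|^2\le n$. There are at most $e^n(\sum_{i\in\mathbb Z}e^{-i^2})^n\le5^n$ such frequencies.

Let $G$ be the empirical Gram matrix of these characters on $S$. Its diagonal entries are $1$, and its other entries have second moment $1/k'$. So $\mathbb E\|G-I\|_{\mathrm F}\le(5/6)^n$. Since the points are exchangeable and $\|H_0\|_2\le\|a\|_2\le1$,
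$$\mathbb EH_0(X_1)^2\le\mathbb E\|a\|_2^2+(5/6)^n<0.11^2.$$

Gaussian smoothing gives $\|H_1\|_2^2\le e^{-B}$, where $B=4\pi^2Kn/\Lambda^2$. Thus $\{|H_1|>0.1\}$ has measure at most $100e^{-B}$. Using $H\le1$ and (4),
$$0.47\le\mathbb EH(X_1)\le0.11+0.1+\delta+100e^{\varepsilon-B}.$$
Hence $e^{\varepsilon-B}\ge1/400$. ∎

### 5.5 The guarantee

*Proof of the lower bound in Theorem 1.1.* Comparing a singleton with the empty set gives $1-\alpha\le e^\varepsilon\alpha+\delta$, so $\varepsilon>1$. It therefore suffices to prove $N\gtrsim F$.

*Step 1 (one point).* Take one stored point, $n=\lfloor d/2\rfloor$ and $K=\lceil64\Lambda\rceil$. The conclusions of (6) and (7) are incompatible. So either $T<100N^2K$ or $n<C_2NK$. This gives
$$N\gtrsim\min\{\sqrt{T/c},\ d/c\}.\tag{8}$$

For the next two steps, take $n=\lfloor L/\ln36\rfloor$ and $36^n$ stored points. The assumption $k\le2^d$ ensures $2n\le d$. If $n<40$, then $L=O(1)$ and the conclusions of both steps are trivial.

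*Step 2 (one query).* Take $K=1$. The point $X_1+z$ is near $X_1$ with probability at least $0.99$, so $\mathbb EH(X_1)\ge0.98$. Lemma 5.3 gives $N\gtrsim n/c^2\gtrsim L/c^2$.

*Step 3 (the cube root).* Take $K=\lceil N\Lambda^2/n\rceil$. By Step 2, $K\lesssim Nc^2/n$. Suppose both $T\ge100N^2K$ and $n\ge NK$. Then (6) gives $\mathbb EH(X_1)\ge0.47$, and Lemma 5.3 gives $\varepsilon\ge4\pi^2N-6$, which is false. Hence $T\lesssim N^3c^2/n$ or $n\lesssim N^2c^2/n$. That is,
$$N\gtrsim\min\{(TL/c^2)^{1/3},\ L/c\}.\tag{9}$$

*Step 4 (combining).* If $T\le L^2/c$, then $\sqrt{T/c}\le(TL/c^2)^{1/3}\le L/c$, and we use (9). Otherwise $(TL/c^2)^{1/3}\le\sqrt{T/c}$, and we use (8). Together with Step 2, this gives $N\gtrsim F$. ∎

## 6 The Exact Cost in $\ell_\infty$

The upper bound in Theorem 1.2 is Corollary 3.3. For the lower bound, the user moves one coordinate at a time, and each move expands volume inside the accept region.

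*Proof of the lower bound in Theorem 1.2.* Rescale so that the near radius is the integer $\rho=\lceil d/(c-1)\rceil$. Put $M=\lfloor c\rho\rfloor$ and $V=M-\rho+1$. Our users query only points of $\mathbb Z^d$ and never repeat a query. We may therefore draw all answers in advance. The accepted set $R\subseteq\mathbb Z^d$ is a post-processing of the release.

*Step 1 (the sweep).* Let $S=\{x\}$ and start at $y=x$. For $i=1,\dots,d$, do the following.

- Query $y+te_i$ for every integer $-M-1\le t\le\rho$.
- Check that all these points with $|t|\le\rho$ are accepted and that $y-(M+1)e_i$ is rejected. Stop if the check fails.
- Let $j\in[\rho+1,M+1]$ be the least positive integer with $y-je_i\notin R$. Move to $y+(j'-j)e_i$, where $j'$ is drawn as follows.

For $\upsilon$ uniform on $(0,1)$, consider the coupling $j=\rho+\lceil V\upsilon\rceil$, $j'=\lceil(V+2\rho)\upsilon\rceil$. Draw $j'$ from its conditional law given $j$. Then $|j'-j|\le\rho$, and for every $j'\in[1,V+2\rho]$,
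$$\sum_j\Pr[j'\mid j]=\theta:=\frac V{V+2\rho}.$$
The point $y$ stays within $\rho$ of $x$, and $y_i=x_i$ before step $i$. So a failed check exhibits a wrong answer.

*Step 2 (volume expansion).* Fix $R$. Each step is a substochastic kernel that depends only on $y$ and $R$. The new point is accepted, and the first rejected point to its left in direction $i$ is the same as before. Thus the new point determines $j'$, and its possible predecessors are indexed by $j$. Every column sum of the kernel is therefore at most $\theta$.

Let $W=[1-\rho,n+\rho]^d\cap\mathbb Z^d$ and $\nu=|R\cap W|/|W|$. For fixed $R$ and $x$ uniform in $\{1,\dots,n\}^d$, the sweep finishes with probability at most $(1+o(1))\theta^d\nu$, as $n\to\infty$.

*Step 3 (the accept region is sparse).* Consider a second user, who queries $T$ uniform points of $W$. With probability $1-o(1)$, all are farther than $c\rho$ from $x$. So under $\mathsf{Rep}(\{x\})$,
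$$\mathbb E[1-(1-\nu)^T]\le\alpha+o(1),\qquad\Pr[\nu>4\alpha/T]\le\frac{\alpha+o(1)}{1-e^{-4\alpha}}<\frac13.$$

*Step 4 (transfer to the empty set).* The sweep makes at most $d(M+\rho+2)\le d(3d+c+3)$ queries. Hence, under $\mathsf{Rep}(\{x\})$, with probability greater than $1/2$ it finishes and $\nu\le4\alpha/T$. Compare with $\mathsf{Rep}(\emptyset)$, average over $x$, and let $n\to\infty$:
$$\tfrac12-\delta\le e^\varepsilon\,\theta^d\cdot\frac{4\alpha}T.$$
Finally,
$$\theta^{-d}\ge\Big(\frac{c+1}{c-1}\Big)^d\Big(1+\frac1{(c-1)\rho}\Big)^{-d}\ge\frac1e\Big(\frac{c+1}{c-1}\Big)^d.$$
Since $\ln(16e)<4$, the bound follows. ∎

## 7 Open Problems

**Efficiency and pure privacy.** The release of Section 4 contains exponentially many phantom fields in the parameter $D$, and it needs $\delta>0$. We do not know a succinct or purely private construction with the same dependence on $T$. We also do not know whether the factor $\ln(2T)$ can be made additive.

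**Stateful responders.** Section 5 treats the acceptance probability as a fixed function. A responder that remembers earlier queries is outside its scope.

**Other norms.** Polynomially many queries force $\varepsilon=\Omega(d/c)$ in both $\ell_2$ and $\ell_\infty$, but the two proofs are unrelated. Does the same hold in every normed space?

## 8 Conclusion

Between a fixed query and a user who reads the release lies a range of guarantees indexed by the number of adaptive queries. In Euclidean space, for $k\le2^d$ and large enough $c$, their cost follows Table 1 up to the logarithmic losses in Theorem 1.1. Both there and in $\ell_\infty$, polynomially many queries force the $d/c$ cost of accepting whole balls.
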